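# Empirical Bayes for Nonparametric Instrumental Regression: A Sharp Threshold and a Saddle-Point Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni proposed choosing the regularization parameter of a Gaussian posterior by marginal likelihood. They analyzed the rule for a known operator and applied it to instrumental regression, where the operator is estimated. This paper determines when it works there, under a two-sided link condition, a known bound on the conditional error variance, and a series first stage with $J\asymp n^\theta$ instruments. For degree of ill-posedness $a$, the dividing line is $\theta=1/(2a+1)$. Below it, the posterior contracts at the minimax rate for every regularity that lies below the index of the prior and that $J$ instruments can resolve. Above it, the rule is misled by the confounding. If the conditional density of the regressor is bounded below, then for every $\epsilon>0$ there is a fixed homoskedastic error law, with valid instruments, under which the posterior fails to contract at rate $n^{-\epsilon}$, however smooth the structural function is. As a remedy, we maximize a penalized marginal likelihood over the prior but *minimize* it over the first stage. The resulting posterior is still Gaussian. It attains the minimax rate at every regularity, in mildly and severely ill-posed problems, with no logarithmic loss. In mildly ill-posed problems its inflated credible balls cover self-similar functions.

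**Key words:** instrumental variables, empirical Bayes, Gaussian process priors, many instruments, adaptation

**JEL code:** C11, C14, C26

## 1 Introduction

Consider an i.i.d. sample $(Y_i,Z_i,W_i)_{i\le n}$ from the instrumental regression model

$$Y=x_*(Z)+U,\qquad \mathbf E(U\mid W)=0. \tag{1}$$

Florens and Simoni (2013) treat the empirical moment condition as a Gaussian linear inverse problem. A Gaussian prior then gives an explicit posterior whose mean is a Tikhonov estimator. The scale of the prior is the regularization parameter, and they select it by empirical Bayes (EB), that is, by maximizing a marginal likelihood.

Their Theorem 6 studies this rule for a known operator that is diagonal in the basis of the prior. Their Remarks 2.2 and 5.1 suggest that asymptotic normality of the moments is enough to carry it over to (1). But in (1) the operator is estimated, and endogeneity correlates its error with the error in the moments. For a fixed prior this produces the familiar many-instrument bias (Bekker, 1994). The effect on a rule that searches over priors turns out to be much larger.

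For known operators, adaptive Bayes procedures are studied by Szabó *et al.* (2013) and Knapik *et al.* (2016), and without diagonalization by Gugushvili *et al.* (2020). For (1), Liao and Jiang (2011) and Kato (2013) analyze quasi-posteriors with deterministic tuning. Marginal likelihood tuning is used by Wang *et al.* (2022) and Zhang *et al.* (2026). The latter report that optimizing the first stage jointly with the prior often drives it to extreme values. Frequentist data-driven rules include those of Horowitz (2014), Asin and Johannes (2016), Chen *et al.* (2025) and Tan and Syrgkanis (2026). We know of no earlier rate theorem for marginal likelihood tuning in (1).

**Our contribution.** The first contribution is a sharp threshold for the EB rule with a series first stage (Theorems 1 and 2). Heuristically, each instrument adds to the likelihood the equivalent of one confounded least-squares observation. With $J$ instruments, fitting $\mathbf E(U\mid Z)$ at frequency $q$ gains of order $J$. It costs of order $q$ in prior mass and $nq^{-2a}$ in fit to the true moments. A profitable frequency therefore exists when $J\gg n^{1/(2a+1)}$. Under the assumptions of Section 2 we prove that this exponent separates adaptation from failure. The failure also occurs at values of $J$ for which a deterministic regularization parameter is minimax.

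The second contribution is a remedy that stays within the conjugate framework. We choose the first stage that is least favorable to the prior, after charging it for its dimension. The resulting posterior satisfies an inequality for all candidate first stages at once (Proposition 1). As a consequence, the whole spectrum of the prior can be optimized, subject only to a monotonicity constraint. Under the same assumptions, the posterior adapts to the regularity and to the degree of ill-posedness (Theorem 3). The idea of a penalized adversary choosing instruments comes from minimax estimation of moment models (Dikkala *et al.*, 2020), and our penalties have the form used by Birgé and Massart (2001).

The third contribution is frequentist coverage of inflated credible balls, for self-similar functions in the mildly ill-posed case (Theorem 4). This is an analogue for (1) of a result of Szabó *et al.* (2015).

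Section 2 gives the model and assumptions. Section 3 treats the EB rule, Section 4 the saddle-point rule, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The Model

Let $Z\in[0,1]$ and $\mathcal X=L^2[0,1]$, with norm $\|\cdot\|$. The instrument $W$ may take values in any measurable space. Put $Kh=\mathbf E(h(Z)\mid W)$. Fix a uniformly bounded orthonormal basis $(e_j)$ of $\mathcal X$ with $e_1=1$, such as the cosine basis.

### 2.1 Notation

We write $h_j=\langle h,e_j\rangle$, $h_{>l}=\sum_{j>l}h_je_j$ and $h_{\le l}=h-h_{>l}$. The span of $e_1,\dots,e_l$ is $\mathcal X_l$. The letters $Y$ and $U$ also denote the $n$-vectors of outcomes and errors. We set $Xh=(h(Z_i))_{i\le n}$ and $X_j=Xe_j$. The Euclidean norm is $|v|$, and $|v|_S^2=v^\top Sv$. The constants $c,C>0$ may change from line to line.

### 2.2 Prior measure and main assumptions

Fix a large constant $C_0$.

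**Assumption A.1.** *$\mathbf E(U^2\mid W)\le1$, $\mathbf E(U^4\mid W)\le C_0$, and $Z$ has a conditional density $f(z\mid w)\le C_0$.*

The first inequality says that a variance bound is known and has been scaled to one. The errors may be heteroskedastic and non-Gaussian.

**Assumption A.2.** *For $J=1,2,4,\dots$ there are vectors $b_J$ of $J$ functions of $W$, with nested spans, such that $\mathbf E\,b_Jb_J^\top=I$ and $|b_J|^2\le C_0J$.*

Only the spans need to be known. Let $S_J$ be the orthogonal projection of $\mathbb R^n$ onto the columns of $(b_J(W_i)^\top)_{i\le n}$. Throughout, $J$ is a power of two.

**Assumption A.3.** *For all $h$, $\mathbf E(Kh)^2\le C_0\sum_j\lambda_j^2h_j^2$. For $h\in\mathcal X_l$ and $J\ge C_0l$,*

$$|\mathbf E\,b_J(W)h(Z)|^2\ge C_0^{-1}\sum_j\lambda_j^2h_j^2 .$$

*Either $\lambda_j=j^{-a}$ with $a>1/2$ (the mildly ill-posed case), or $\lambda_j=\exp(-c_0j^a)$ with $a,c_0>0$ (the severely ill-posed case).*

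This is a sieve form of the usual link condition, and it does not require $K$ to be diagonal. A simple example, for summable $\lambda_j$, has $W$ uniform on $[0,1]$, $b_J=(e_1,\dots,e_J)^\top$ and $f(z\mid w)=1+c\sum_{j\ge2}\lambda_je_j(z)e_j(w)$.

For $\beta,R>0$ let

$$\Theta_\beta=\{x:\ \|x_{>l}\|\le R(l+1)^{-\beta}\text{ for all }l\ge0\}.$$

This class contains the Sobolev ellipsoid of order $\beta$ and radius $R$. Define

$$d_j=n\lambda_j^2,\qquad k=\max\{j:d_j\ge j^{2\beta+1}\},\qquad \varepsilon_n=k^{-\beta}.$$

Then $\varepsilon_n\asymp n^{-\beta/(2\beta+2a+1)}$ in the mild case and $\varepsilon_n\asymp(\log n)^{-\beta/a}$ in the severe case. These are the minimax rates (Chen and Reiss, 2011).

A posterior $\mu$ *contracts at rate* $\varepsilon_n$ if $\int\|x-x_*\|^2d\mu=O_P(\varepsilon_n^2)$. Its mean then converges at the same rate. Our upper bounds are uniform over $x_*\in\Theta_\beta$ and over all laws that satisfy the assumptions with the same constants.

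Under the prior $\Pi_\omega$, the coefficients $x_j$ are independent $\mathcal N(0,\omega_j)$. Write $\Omega=\operatorname{diag}(\omega_j)$ and $\|x\|_\omega^2=\sum_jx_j^2/\omega_j$. Fix $s_0>1$, and call a positive sequence $\omega$ *admissible* if $j^{2s_0}\omega_j$ is non-increasing.

### 2.3 Characterization of the likelihood

A *first stage* is a symmetric matrix $0\preceq S\preceq I$. Put $Q_S(x)=|Y-Xx|_S^2$. The quasi-posterior

$$d\mu_{\omega,S}\propto e^{-Q_S/2}\,d\Pi_\omega$$

is Gaussian. Its mean minimizes $Q_S(x)+\|x\|_\omega^2$, and its covariance is $\Omega^{1/2}(I+\Omega^{1/2}X^*SX\Omega^{1/2})^{-1}\Omega^{1/2}\preceq\Omega$. Completing the square gives

$$F(\omega,S):=-2\log\int e^{-Q_S/2}d\Pi_\omega=\min_x\{Q_S(x)+\|x\|_\omega^2\}+D(\omega,S), \tag{2}$$

where $D(\omega,S)=\log\det(I+\Omega^{1/2}X^*SX\Omega^{1/2})$. For $S=S_J$, these are the posterior and, up to a term free of $\omega$, minus twice the log marginal likelihood of Florens and Simoni (2013), with series regression in place of kernel smoothing.

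## 3 Main results for the Empirical Bayes rule

In this section $S=S_J$ with $J\asymp n^\theta$ and $0<\theta<1$. The prior has $\omega_j=j^{-2s}/(n\alpha)$ with $s=s_0>1$. As in Florens and Simoni (2013), $\hat\alpha$ minimizes $F-2\log\nu(\alpha)$, where $\nu(\alpha)\propto\alpha^{\nu_1}e^{-\nu_2\alpha}$ and $\nu_1,\nu_2>0$. The *EB posterior* is the posterior at $\hat\alpha$. The proofs use only that

$$F(\hat\alpha)\le F(\alpha)+O(\log n)\qquad\text{for } n^{-C}\le\alpha\le1. \tag{3}$$

They therefore also cover unpenalized maximum marginal likelihood.

**Theorem 1.** *Let A.1–A.3 hold in the mildly ill-posed case. Let $x_*\in\Theta_\beta$ with $0<\beta<s$, and let $\theta>1/(2\beta+2a+1)$.*

*(i) If $\theta<1/(2a+1)$, the EB posterior contracts at rate $\varepsilon_n$.*

*(ii) If $\theta\le(\beta+1)/(2\beta+2a+1)$, the posterior with the deterministic value $\alpha=k^{-2(a+s)}$ contracts at rate $\varepsilon_n$.*

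An upper limit on $\beta$ is expected, since EB scaling saturates even in the direct white noise model (Szabó *et al.*, 2013). Because $a>1/2$, the range in (ii) is strictly larger than the range in (i). The next theorem shows that this gap is real.

Suppose that $f\ge1/C_0$. For $g$ with $\int g=0$ and $\|g\|_\infty\le1/C_0$, let

$$U=\frac{g(Z)}{f(Z\mid W)}+\varsigma(W)\,\xi , \tag{4}$$

where $\xi$ is an independent standard normal variable and $\varsigma$ is chosen so that $\mathbf E(U^2\mid W)=1$. Then

$$\mathbf E(Uh(Z)\mid W)=\langle g,h\rangle\qquad\text{for all }h. \tag{5}$$

Taking $h=1$ shows that the instruments are valid, and $\mathbf E(U^4\mid W)\le10$. If $Z$ is uniform, $g=\mathbf E(U\mid Z)$ is the bias of nonparametric least squares. Let $q$ be the smallest power of two with $d_q\le J$.

**Theorem 2.** *Let A.2 and A.3 hold, with $C_0^{-1}\le f\le C_0$. Let $x_*\in\Theta_\beta$ with $0<\beta<s$, and let $U$ be given by (4). In each of the following cases, with $c>0$ small, the EB posterior mass of $\{x:\|x-x_*\|\le r_n\}$ tends to zero in probability.*

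*(i) (A fixed law.) The problem is mildly ill-posed, $0<\gamma<\min(a,\beta)$, $\epsilon>0$, and*

$$\theta>\frac{2\gamma+1}{2\gamma+2a+1},\qquad g=c\sum_{i\ge1}2^{-i\gamma}e_{2^i},\qquad r_n=n^{-\epsilon}(J/n)^{\gamma/(2a)} .$$

*(ii) (No uniform consistency.) The problem is severely ill-posed, or it is mildly ill-posed with $\theta>1/(2a+1)$. Here $g=c\,e_q$, and $r_n$ is any sequence tending to zero.*

The classes $\Theta_\beta$ are nested, so the theorem covers arbitrarily smooth $x_*$, including $x_*=0$. For $\theta>1/(2a+1)$, part (i) applies with $\gamma$ arbitrarily small. Hence every polynomial rate fails for some fixed law.

**Remark 3.1.** Take $a=3$, $\beta=2<s$ and $J\asymp n^{1/5}$. A deterministic $\alpha$ gives the minimax rate $n^{-2/11}$. With $\gamma=1/5$, the EB posterior does not even contract at rate $n^{-0.03}$. More generally, every fixed $\theta$ lies above the threshold once $a$ is large enough. $\square$

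## 4 Adaptive selection of the prior and the first stage: a saddle-point approach

Let $\{S_u\}$ be a finite dictionary of first stages, each a function of $W_1,\dots,W_n$, with penalties $\mathrm{pen}_u\ge0$. For a probability vector $p$, put $S_p=\sum_up_uS_u$ and $\mathrm{pen}(p)=\sum_up_u\mathrm{pen}_u$. Define

$$\Phi(\omega)=\max_p\{F(\omega,S_p)-\mathrm{pen}(p)\}. \tag{6}$$

By (2) and Hölder's inequality, the objective is concave in $p$.

Given a set $\mathcal W$ of admissible sequences, choose $\hat\omega\in\mathcal W$ with $\Phi(\hat\omega)\le\inf_{\mathcal W}\Phi+1$. Let $\hat p$ attain (6) at $\hat\omega$, and put $\hat S=S_{\hat p}$. The *saddle-point posterior* is $\hat\mu=\mu_{\hat\omega,\hat S}$, and $\hat x$ denotes its mean. Since $F$ is minus twice a log marginal likelihood, the rule maximizes the likelihood over priors and minimizes it over first stages.

Write $T(S)=\int|X(x-\hat x)|_S^2\,d\hat\mu$.

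**Proposition 1.** *For every data set and every $u$,*

$$Q_{S_u}(\hat x)+\tfrac12T(S_u)+\|\hat x\|_{\hat\omega}^2+D(\hat\omega,\tfrac12S_u)\le\Phi(\hat\omega)+\mathrm{pen}_u .$$

One posterior thus fits the moments of every first stage, up to the penalty of that first stage. In particular it fits those of the ideal first stage, which is unknown.

**Theorem 3.** *Let A.1–A.3 hold, in the mildly or the severely ill-posed case, and let $x_*\in\Theta_\beta$. Suppose that, for some $s>\beta$, the set $\mathcal W$ contains $(\tau j^{-2s})_j$ for every $\tau>0$. Then $\hat\mu$ contracts at rate $\varepsilon_n$ in each of the following cases.*

*(a) The dictionary is $\{S_J:J\le n/\log^2n\}$, with $\mathrm{pen}_J=2J$, and $\beta>0$ is arbitrary.*

*(b) The dictionary is arbitrary, with $\mathrm{pen}_u=2\operatorname{tr}S_u+6\Delta_u$ and $\sum_ue^{-\Delta_u}\le1$. It contains some $S_J$ with $C_0k\le J=O(k)$ and weight $\Delta=O(k)$. In addition, $\beta>1/2$ and $\mathbf E(e^{tU}\mid W)\le e^{t^2/2}$ for all real $t$.*

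One may take $\mathcal W$ to be all admissible sequences, or the family $\tau j^{-2s}$ with $\tau>0$ and $s\ge s_0$. The rule in (a) then involves neither $\beta$, $R$, $C_0$ nor $(\lambda_j)$, and it is minimax for every $\beta>0$.

**Remark 4.1.** In (b) nothing is assumed about the other first stages. They may be kernel smoothers of any bandwidth, or projections on irrelevant instruments. For example, let $W$ have $N$ coordinates, and let the $b_J$ of A.2 and A.3 be a standard sieve in one unknown coordinate. Use this sieve in every coordinate, with equal weights. In the mild case the rate is still minimax if $\log N=O(k)$. $\square$

Let $\hat r^2=\int\|x-\hat x\|^2d\hat\mu$.

**Theorem 4.** *In the mildly ill-posed case of Theorem 3(a), suppose also that $\|(x_*)_{>l}\|\ge R^{-1}l^{-\beta}$ for all $l\ge1$. Then $\hat r/\varepsilon_n$ and $\varepsilon_n/\hat r$ are both $O_P(1)$. Hence for every $\pi>0$ there is a constant $L$ such that*

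$$\liminf_n P(\|x_*-\hat x\|\le L\hat r)\ge1-\pi .$$

## 5 Conclusion

With an estimated operator, marginal likelihood rewards a prior for fitting the confounding. Under A.1–A.3 this is harmless below the exponent $1/(2a+1)$ and can destroy the rate above it. Minimizing the penalized likelihood over the first stage removes the problem and keeps the posterior Gaussian.

Theorems 1 and 2 concern series first stages and leave the boundary exponent open. Theorem 2 is a statement about the posterior and does not treat its mean separately. The positive results use a known variance bound and a two-sided link condition.

## Appendix

Write $X=\bar X+V$, where $\bar Xh=((Kh)(W_i))_{i\le n}$. Given the instruments, the rows of $V$ are independent and centered. Fix $t\in(1/2,s_0-1/2)$ and put

$$\|h\|_d^2=\sum_jd_jh_j^2,\qquad \|h\|_{(m)}^2=\sum_j\max(1,j/m)^{2t}h_j^2,\qquad \zeta_J^2=J\log J .$$

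Let $x^l=(x_*)_{\le l}$. For $\beta<s$, summing over dyadic blocks gives

$$\|x_*-x^l\|\le Rl^{-\beta},\qquad \sum_{j\le l}(j/l)^{2s}x_{*j}^2\le Cl^{-2\beta}. \tag{7}$$

If $\omega$ is admissible, $l\le m$ and $j\ge l$, then $\omega_j\max(1,j/m)^{2t}\le\omega_l(l/j)^{2s_0-2t}$. Therefore

$$\|h_{>l}\|_{(m)}^2\le\omega_l\|h\|_\omega^2,\qquad \sum_{j>l}\omega_j\max(1,j/m)^{2t}\le Cl\omega_l . \tag{8}$$

Hadamard's inequality, and the bound $(M^{-1})_{jj}\ge1/M_{jj}$ for positive definite $M$, give

$$D(\omega,S)\le\sum_j\log(1+\omega_j|X_j|_S^2),\qquad \operatorname{Var}_{\mu_{\omega,S}}(x_j)\ge(|X_j|_S^2+\omega_j^{-1})^{-1}. \tag{9}$$

Lemmas 1–3 are in Appendix C. "With high probability" means with probability tending to one.

## A Proofs for Section 3

Here $S=S_J$, $\hat x$ is the mean of the EB posterior, and $\hat\omega$ is the selected sequence. We work on the event of Lemma 1.

### A.1 Proof of Theorem 1

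Reparametrize by $\alpha=m^{-2(a+s)}$ with $m>0$, and put $d_m=nm^{-2a}$. Then $\omega_j=(m/j)^{2s}/d_m$ and $d_j\omega_j=(m/j)^{2a+2s}$. Define

$$[h]_m^2=|Xh|_S^2+\|h\|_\omega^2,\qquad \tilde U=Y-Xx^k,\qquad N(m)=\sup_h\frac{\tilde U^\top SXh}{[h]_m}.$$

We first prove (i), where $k=o(J)$ and $\zeta_J^2=o(d_J)$. Steps 1 and 2 hold uniformly in $k\le m\le MJ$, for any fixed $M\ge1$.

*Step 1: eigenvalues.* Lemma 2(ii) with $l=\lfloor m/(MC_0)\rfloor$, together with (8), gives

$$\|h\|_{(J)}^2\le C[h]_m^2/d_m . \tag{10}$$

By Lemma 1(a), $|Vh|_S=o(1)[h]_m$. Hence, uniformly in $h$,

$$|\bar Xh|_S^2+\|h\|_\omega^2=(1+o(1))[h]_m^2. \tag{11}$$

Let $\sigma_j$ be the eigenvalues of $\Omega^{1/2}X^*SX\Omega^{1/2}$, and let $\bar\sigma_j$ be those obtained with $\bar X$ in place of $X$. By Lemma 2(i), both are at most $C(m/j)^{2a+2s}$ for $j\le m$ and at most $C(m/j)^{2s}$ for $j>m$. Also $\sigma_j\ge c$ for $j\le l$.

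Put $\mathrm{df}(m)=\sum_j\sigma_j/(1+\sigma_j)$. The function $\log(1+\sigma)-\sigma/(1+\sigma)$ is positive and increasing for $\sigma>0$. Thus

$$\mathrm{df}(m)+cm\le D(m)\le Cm. \tag{12}$$

By (11) and the min–max principle, $1+\bar\sigma_j=(1+o(1))(1+\sigma_j)$ uniformly in $j$. Use this for $j\le M'm$, use the upper bound on $\bar\sigma_j$ for $j>M'm$, and let $M'\to\infty$. This gives

$$\sum_j\frac{\bar\sigma_j}{1+\bar\sigma_j}\le\mathrm{df}(m)+o(m). \tag{13}$$

*Step 2: the noise.* Decompose

$$\tilde U^\top SXh=U^\top S\bar Xh+U^\top SVh+(X(x_*-x^k))^\top SXh .$$

Let $\Gamma=S\bar X\Omega\bar X^*S$ and $H_m=\Gamma(I+\Gamma)^{-1}$. This matrix depends only on the instruments, and its trace is the left side of (13). By Cauchy–Schwarz and (11), the first term is at most $(1+o(1))|U|_{H_m}[h]_m$.

Fix $\eta>0$. On the event $\operatorname{tr}H_m\le Cm$, Lemma 3 and Chebyshev's inequality bound the conditional probability of $|U|_{H_m}^2>\operatorname{tr}H_m+\eta m$ by $C/(\eta^2m)$. The sum of these bounds over the grid $m=k(1+\eta)^i$ tends to zero. Between grid points, use that $H_m$ increases with $m$ and that $H_{(1+\eta)m}\preceq(1+\eta)^{2a+2s}H_m$. Since $\eta$ is arbitrary, $|U|_{H_m}^2\le\mathrm{df}(m)+o_P(m)$ uniformly in $m$.

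By Lemma 3, the conditional mean of the second term is at most $CJ\|h\|$. Its centered part is $\sum_j\chi_jh_j$ with $\mathbf E\chi_j^2\le CJ$. Since $\sum_j\max(1,j/J)^{-2t}\le CJ$, the second term is at most $O_P(J)\|h\|_{(J)}$ for all $h$ simultaneously. By (10) this is $o_P(\sqrt m)[h]_m$, because $2a>1$ implies

$$\frac{J^2}{m\,d_m}=\frac{J^2m^{2a-1}}n\le C\,\frac{J^{2a+1}}n\to0 .$$

For the third term, Lemma 3 gives $|X(x_*-x^k)|_S^2=O_P((d_k+J)k^{-2\beta})=O_P(k)$. Altogether,

$$N(m)\le\sqrt{\mathrm{df}(m)}+o_P(\sqrt m)+O_P(\sqrt k). \tag{14}$$

*Step 3: the selected scale.* At $m=k$ we have $\|x^k\|_\omega^2+D(k)\le Ck$, by (7) and (12). So (2) and (3) give $F(\hat m)\le|\tilde U|_S^2+Ck$. In particular $D(\hat m)\le2J$ with high probability. Lemma 2(i) shows, for all $m>0$, that

$$D(m)\ge\lfloor J/C_0\rfloor\log\big(1+c(m/J)^{2a+2s}\big).$$

Thus $\hat m\le MJ$ with high probability, for a fixed $M$.

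Put $h=\hat x-x^k$, $A_0^2=|Xh|_S^2+\|\hat x\|_{\hat\omega}^2$, $m'=\max(\hat m,k)$ and $N=N(m')$. The bound on $F(\hat m)$ reads

$$A_0^2-2\tilde U^\top SXh+D(\hat m)\le Ck .$$

Since $\omega$ increases with $m$, we have $[h]_{m'}\le A_0+C\sqrt k$. Hence

$$(A_0-N)^2+D(\hat m)-N^2\le C\sqrt k\,N+Ck. \tag{15}$$

If $\hat m\ge k$, then (12), (14) and (15) give $c\hat m\le o_P(\hat m)+O_P(\sqrt{k\hat m})$. So $m'=O_P(k)$ in every case, and (15) gives $A_0^2=O_P(k)$.

The posterior expectation of $|X(x-\hat x)|_S^2$ is $\mathrm{df}(\hat m)\le\mathrm{df}(m')=O_P(k)$, and $\hat\omega_k=O_P(1/d_k)$. Lemma 2(iii) with $l=k$ now proves (i).

For (ii), fix $m=k$. Now $J=O(k^{\beta+1})$, so $\zeta_J^2=o(d_k)$ and $J^2/d_k=O(k)$. Step 1 holds with $l=k$, and the three bounds of Step 2 give $N(k)=O_P(\sqrt k)$. The minimizing property of the posterior mean gives $A_0^2\le2N(k)(A_0+C\sqrt k)+Ck$. Lemma 2(iii) concludes the proof as before. $\square$

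### A.2 Proof of Theorem 2

Let $\rho=g_q$. In case (i), $q\asymp(n/J)^{1/(2a)}$ and $\rho\asymp q^{-\gamma}$. The condition on $\theta$ says that $J\rho^2/q$ grows like a positive power of $n$. In case (ii), $\rho$ is constant, $q\to\infty$ and $q\log n=o(J)$.

Enlarging $r=r_n$ strengthens the claim. In case (i) we do this by decreasing $\epsilon$. We may therefore assume

$$r/\rho\to0,\qquad q\log n\le Jr^2,\qquad q^{-\beta}\le r .$$

Put $\tilde U=Y-Xx^q$ and $G=|\tilde U|_S^2-F(\hat\alpha)$. We show that $G$ is large, and that it would be small if the posterior charged the ball. By (5) and Lemma 3,

$$U^\top SX_j=g_j\operatorname{tr}S+\chi_j,\qquad \mathbf E\chi_j^2+\mathbf E|X_j|_S^2\le C(d_j+J),\qquad |\tilde U-U|_S^2=O_P(Jr^2). \tag{16}$$

On the event of Lemma 1, $\operatorname{tr}S=J$.

*Step 1: a lower bound for $G$.* Let $\eta=\eta_n\to0$ with $r^2/\rho^2=o(\eta)$. Compare $\hat\omega$ with the prior $\omega_j=(q/j)^{2s}/J$, evaluated at $x=x^q+\eta\rho e_q$. By (7), $\|x\|_\omega^2\le CJ(r^2+\eta^2\rho^2)$. By (9), (16) and Jensen's inequality, $D(\omega,S)=O_P(q\log n)$. By (16),

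$$|\tilde U|_S^2-Q_S(x)=2\eta\rho\,\tilde U^\top SX_q-\eta^2\rho^2|X_q|_S^2=(2+o_P(1))\,\eta J\rho^2 .$$

It follows from (2) and (3) that, with high probability,

$$G\ge\eta J\rho^2. \tag{17}$$

*Step 2: consequences of concentration.* Fix $\pi>0$, and consider the event that the posterior gives the ball mass greater than $\pi$. Let $v^2$ be the trace of the posterior covariance.

The posterior expectation of $\exp(-\|x-\hat x\|^2/r^2)$ is at most $(1+2v^2/r^2)^{-1/2}$. Anderson's inequality therefore gives $\pi\le er/v$, so $v\le Cr$. Chebyshev's inequality then gives $\|\hat x-x_*\|\le Cr$. Thus $h=\hat x-x^q$ satisfies $\|h\|\le Cr$.

Let $m=\lceil Jr\rho\rceil$, so that $q\log n\le m=o(J)$. By (9), Cauchy–Schwarz and (16),

$$Cr^2\ge\sum_{m<j\le2m}\frac1{|X_j|_S^2+1/\hat\omega_j}\ge\frac m{O_P(J)+1/\hat\omega_{2m}} .$$

Since $m/(Jr^2)\to\infty$, this forces $\hat\omega_{2m}\le1/J$ outside an event of vanishing probability.

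Put $A^2=|Xh|_S^2+\|\hat x\|_{\hat\omega}^2+Jr^2$. By (8), and then by Lemma 1(c) with $J/C_0\ge q$,

$$J\|h\|_{(2m)}^2\le CA^2,\qquad \|h\|_d^2\le CA^2\log n. \tag{18}$$

*Step 3: an upper bound for $G$.* Apply Cauchy–Schwarz to $\sum_j\chi_jh_j$, with weights $d_j+J$ for $j\le q$ and $J\max(1,j/(2m))^{2t}$ for $j>q$. By (16) and (18), the sum is at most $O_P(\sqrt{q\log n}+\sqrt m)A$. Therefore

$$\tilde U^\top SXh\le J\langle g,h\rangle+O_P(\sqrt{Jr\rho})\,A .$$

In case (ii), $J\langle g,h\rangle\le CJ\rho r$. In case (i), split $g$ at $l=q(r/\rho)^{1/(2\gamma)}$ to get

$$\begin{aligned}J\langle g,h\rangle&\le CJl^{a-\gamma}n^{-1/2}\|h\|_d+CJl^{-\gamma}\|h\|\\&\le C(r/\rho)^{\frac{a-\gamma}{2\gamma}}\sqrt{\log n}\,\sqrt J\rho A+C(r/\rho)^{1/2}J\rho^2 .\end{aligned}$$

In case (i) the ratio $r/\rho$ is of order $n^{-\epsilon}$. So in both cases there is a deterministic sequence $\kappa\to0$, with $\kappa\ge(r/\rho)^{1/2}$, such that $\tilde U^\top SXh\le O_P(\kappa)(\sqrt J\rho A+J\rho^2)$. Since $D\ge0$,

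$$G\le2\tilde U^\top SXh-A^2+Jr^2\le O_P(\kappa)J\rho^2 .$$

This contradicts (17) with $\eta=\sqrt\kappa$. The event of Step 2 therefore has vanishing probability for every $\pi>0$. $\square$

## B Proofs for Section 4

### B.1 Proof of Proposition 1

By (2), the derivative of $F(\hat\omega,\cdot)$ at $\hat S$ in the direction $S_u-\hat S$ is $\int(Q_{S_u}-Q_{\hat S})d\hat\mu$. Optimality of $\hat p$ gives

$$\int Q_{S_u}d\hat\mu-\mathrm{pen}_u\le\int Q_{\hat S}\,d\hat\mu-\mathrm{pen}(\hat p). \tag{19}$$

Here $\int Q_Sd\hat\mu=Q_S(\hat x)+T(S)$.

The centered version of $\hat\mu$ has density $\exp\{(D(\hat\omega,\hat S)-|Xx|_{\hat S}^2)/2\}$ with respect to $\Pi_{\hat\omega}$. Also $e^{-D(\hat\omega,S)/2}=\int e^{-|Xx|_S^2/2}d\Pi_{\hat\omega}$ for every $S$. Changing measure and applying Jensen's inequality gives

$$D(\hat\omega,\tfrac12S_u)\le D(\hat\omega,\hat S)+\tfrac12T(S_u)-T(\hat S).$$

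Add this to (19), add $\|\hat x\|_{\hat\omega}^2$ to both sides, and use (2). $\square$

### B.2 Proof of Theorem 3

Put

$$\omega_*=k^{-2\beta-1},\qquad \omega_j^\circ=\omega_*(k/j)^{2s},\qquad \Lambda=\sum_{j\le k}\log(d_j\omega_*).$$

By the definition of $k$, we have $d_k\omega_*\ge1$ and $d_{k+1}\omega_*\le C$.

*Step 1: $\Phi(\omega^\circ)\le\Lambda+O_P(k)$.* Let $c_j=\omega_j^\circ/(1+d_j\omega_j^\circ)$. Using (7) and splitting the sums at $k$ gives

$$\|x^k\|_{\omega^\circ}^2\le Ck,\quad \sum_j\log(1+d_j\omega_j^\circ)\le\Lambda+Ck,\quad \sum_jc_jd_j\le Ck,\quad \sum_jc_j\le Ck^{-2\beta}.$$

By (2), (9) and the concavity of the logarithm,

$$F(\omega^\circ,S)\le\Lambda+Ck+\Psi(S),\qquad \Psi(S):=Q_S(x^k)+\sum_jc_j|X_j|_S^2 .$$

Since $\Psi$ is linear, it suffices to prove that, with high probability,

$$\Psi(S_u)\le0.95\,\mathrm{pen}_u+O_P(k)\qquad\text{simultaneously for all }u. \tag{20}$$

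With $h=x_*-x^k$,

$$\Psi(S)\le\tfrac43|U|_S^2+8\Big\{|\bar Xh|^2+\sum_jc_j|\bar Xe_j|^2\Big\}+8\Big\{|Vh|_S^2+\sum_jc_j|Ve_j|_S^2\Big\}.$$

The first bracket does not involve $S$, and its mean is $O(k)$ by A.3. It remains to bound the other two terms.

In case (a), Lemma 3 bounds the probability that $|U|_{S_J}^2>\frac54J+k$ for some $J$ by $\sum_JCJ/(J+k)^2\le C/k$.

Now condition on the instruments, on the event of Lemma 1(d), and fix $\phi\in\mathcal X$. The diagonal part of $|V\phi|_{S_J}^2$ is at most $CJ|V\phi|^2/n$. The off-diagonal part is centered and has variance at most $CJ\|\phi\|^4$. Since $\sum_JJ^{-1/2}<\infty$, the conditional mean of $\max_J|V\phi|_{S_J}^2/J$ is at most $C\|\phi\|^2$. The second bracket is therefore at most $J\cdot O_P(k^{-2\beta})$, uniformly in $J$. As $\frac43\cdot\frac54<1.9$, (20) follows.

In case (b) we use a standard linearization (Hsu *et al.*, 2012). For an independent standard normal vector $\xi$, conditionally on the instruments,

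$$\mathbf Ee^{|U|_S^2/4}=\mathbf Ee^{\xi^\top S^{1/2}U/\sqrt2}\le\det(I-S/2)^{-1/2}\le2^{\operatorname{tr}S/2}.$$

Thus $\max_u\{|U|_{S_u}^2-2\log2\cdot\operatorname{tr}S_u-4\Delta_u\}$ exceeds $y$ with probability at most $e^{-y/4}$. This gives $\frac43|U|_{S_u}^2\le0.93\,\mathrm{pen}_u+O_P(1)$ for all $u$.

By Hoeffding's lemma, the same argument applies to $V\phi/\|\phi\|_\infty$. Hence $|V\phi|_{S_u}^2\le\|\phi\|_\infty^2(\mathrm{pen}_u+\chi_\phi)$ for all $u$, where $\chi_\phi\ge0$ and $\mathbf E\chi_\phi\le4$. We have $\|h\|_\infty\le Ck^{1/2-\beta}\to0$ and $\sum_jc_j\to0$. So the second bracket is at most $o(1)\mathrm{pen}_u+o_P(1)$, and (20) follows again.

*Step 2: the ideal first stage.* Take $S_{J_0}$ in the dictionary with $C_0k\le J_0=O(k)$ and penalty $O(k)$. Then $\zeta_{J_0}^2=o(d_k)$, so Lemma 2 applies for every $l\le k$. Define

$$v_j=\frac{1/d_j+\hat\omega_j}{\omega_*},\qquad A^2=\int|X(x-x^k)|_{S_{J_0}}^2d\hat\mu+\|\hat x\|_{\hat\omega}^2 .$$

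By Lemma 2(i),

$$D(\hat\omega,\tfrac12S_{J_0})\ge\sum_{j\le k}\log(1+d_j\hat\omega_j)-Ck=\Lambda+\sum_{j\le k}\log v_j-Ck .$$

By (20), $Q_{S_{J_0}}(x^k)=O_P(k)$, so $|X(\hat x-x^k)|_{S_{J_0}}^2\le2Q_{S_{J_0}}(\hat x)+O_P(k)$. Insert both bounds in Proposition 1 and use $\Phi(\hat\omega)\le\Phi(\omega^\circ)+1$. The term $\Lambda$ cancels and leaves

$$\tfrac12A^2+\sum_{j\le k}\log v_j\le Mk,\qquad 0\le M=O_P(1). \tag{21}$$

Lemma 2(iii) gives, for every $l\le k$,

$$\int\|x-x^k\|_{(J_0)}^2d\hat\mu\le C\{(A^2+k)\,\omega_*v_l+l^{-2\beta}\}. \tag{22}$$

*Step 3: the choice of $l$.* Since $k\omega_*=\varepsilon_n^2$, it suffices to find $l\in[k/2,k]$ with $(A^2+k)v_l=O_P(k)$. Let $v=v_{j_0}$ be the smallest of $v_1,\dots,v_k$. By (21),

$$(A^2+k)v\le kv(2M+1-2\log v)\le2e^Mk .$$

If $j_0\ge k/2$, take $l=j_0$.

Otherwise take $l=\lceil k/2\rceil$. Since $\hat\omega$ is non-increasing, $v_l\le v+1/(d_l\omega_*)$. Since $v_j\ge1/(d_j\omega_*)$, (21) also gives $A^2\le2Mk+2\Lambda$. So it remains to show that $\Lambda\le Ck\,d_l\omega_*$. Write

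$$\Lambda=k\log(d_k\omega_*)+\sum_{j\le k}\log(\lambda_j^2/\lambda_k^2).$$

The first term is at most $k\,d_l\omega_*$. The sum is at most $2ak$ in the mild case and at most $2c_0k^{a+1}$ in the severe case. In both cases it is at most $Ck\lambda_l^2/\lambda_k^2\le Ck\,d_l\omega_*$. $\square$

### B.3 Proof of Theorem 4

Theorem 3 gives $\hat r+\|\hat x-x_*\|=O_P(\varepsilon_n)$. Only the lower bound on $\hat r$ remains.

In the mild case $\Lambda=O(k)$. Adding $\Lambda$ to (21) gives $\frac12A^2+\sum_{j\le k}\log(1+d_j\hat\omega_j)=O_P(k)$. Hence $A^2=O_P(k)$ and $\hat\omega_k=O_P(\omega_*)$. By (22) with $l=k$, and then by Lemma 1(c),

$$\int\|x-x^k\|_{(J_0)}^2d\hat\mu=O_P(k^{-2\beta}),\qquad \int\|x-x^k\|_d^2\,d\hat\mu=O_P(k).$$

With high probability, Lemma 1(b) holds for all $J\ge J_0$ in the dictionary. Since $k^{-2\beta}\log n\to0$, it gives

$$\int|X(x-x^k)|_{S_J}^2d\hat\mu\le O_P(k)+o_P(1)J$$

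uniformly in these $J$. The spans are nested, so the bound extends to $J<J_0$. Together with (20), it yields $\int Q_{S_J}d\hat\mu\le1.95J+O_P(k)$ for all $J$.

Now apply (19) with $S_u=S_1$. This shows that $\sum_J\hat p_JJ=O_P(k)$. By Lemma 1(b), with high probability and for all $j\le k$,

$$|X_j|_{\hat S}^2\le Cd_j+O_P(k\log n)\le C'd_j .$$

Fix $\pi>0$. Choose $M_1$ so that, with probability at least $1-\pi$, we have $\|\hat x-x_*\|\le M_1k^{-\beta}$ and $A^2\le M_1k$. Take $l=\lfloor\eta k\rfloor$, where $\eta\in(0,1)$ satisfies $R^{-1}\eta^{-\beta}\ge M_1+1$. On that event,

$$k^{-2\beta}\le\|\hat x_{>l}\|^2\le\hat\omega_lM_1k ,$$

so $\hat\omega_l\ge\omega_*/M_1$. Summing the variance bound in (9) over $l/2<j\le l$ gives $\hat r^2\ge c\,k\omega_*=c\,\varepsilon_n^2$, where $c$ depends on $\pi$. $\square$

## C Technical Lemmas

**Lemma 1.** *Let A.1–A.3 hold and $2\le J\le n/\log^2n$. With probability at least $1-C/J$, the matrix $S_J$ has rank $J$ and, for all $h$ with $\|h\|_{(J)}<\infty$:*

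*(a) $|Vh|_{S_J}\le C\zeta_J\|h\|_{(J)}$;*

*(b) $|Xh|_{S_J}\le C(\|h\|_d+\zeta_J\|h\|_{(J)})$;*

*(c) $\|h\|_d\le C(|Xh|_{S_J}+\zeta_J\|h\|_{(J)}+\|h_{>J/C_0}\|_d)$.*

*Moreover, (d) with high probability, $(S_J)_{ii}\le CJ/n$ for all $i$ and all $J\le n/\log^2n$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $M_i$ be independent centered $n_1\times n_2$ matrices with $\|M_i\|\le L$, and let $v$ bound both $\|\sum_i\mathbf EM_iM_i^\top\|$ and $\|\sum_i\mathbf EM_i^\top M_i\|$. Then

$$P\Big(\Big\|\sum_iM_i\Big\|\ge y\Big)\le(n_1+n_2)\exp\Big(-\frac{y^2}{2v+2Ly/3}\Big).$$

Let $B$ have rows $b_J(W_i)^\top/\sqrt n$. The inequality gives $\|B^\top B-I\|\le1/2$, except with probability $2J\exp(-cn/J)$. This implies (d), and also $\frac23|B^\top z|^2\le|z|_{S_J}^2\le2|B^\top z|^2$ for all $z\in\mathbb R^n$.

Put $K_Jh=\mathbf E\,b_J(W)h(Z)$. Multiply column $j$ of $B^\top X-\sqrt nK_J$ by $\max(1,j/J)^{-t}$. For a large fixed $p$, the columns $j>J^p$ have total expected squared norm $O(1)$. Their squared operator norm is thus at most $J$, with probability $1-C/J$.

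The first $J^p$ columns form a sum of independent centered matrices with $L\le CJ/\sqrt n$ and $v\le CJ$. Bernstein's inequality gives, with probability $1-C/J$,

$$|B^\top Xh-\sqrt nK_Jh|\le C\zeta_J\|h\|_{(J)}\qquad\text{for all }h.$$

The same argument applied to $B^\top V$ proves (a).

By Bessel's inequality and A.3, $\sqrt n|K_Jh|\le C\|h\|_d$. This proves (b). The lower bound in A.3, applied to $h_{\le J/C_0}$, gives $\|h\|_d\le C(\sqrt n|K_Jh|+\|h_{>J/C_0}\|_d)$. This proves (c). $\square$

**Lemma 2.** *Suppose that (a)–(c) of Lemma 1 hold,  that $l\le J/C_0$, and that $\zeta_J^2/d_l$ is at most a sufficiently small constant. Let $S=S_J$ and let $\omega$ be admissible.*

*(i) The ordered eigenvalues $\sigma_j$ of $\Omega^{1/2}X^*SX\Omega^{1/2}$ satisfy $\sigma_j\ge cd_j\omega_j$ for $j\le l$, and $\sigma_j\le C(d_j+\zeta_J^2)\omega_j$ for all $j$. The upper bound also holds with $\bar X$ in place of $X$.*

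*(ii) $\|h\|_{(J)}^2\le C|Xh|_S^2/d_l+C\|h_{>l}\|_{(J)}^2$.*

*(iii) Let $x_*\in\Theta_\beta$ and $l\le k\le J$. Let $\mu$ be Gaussian with mean $\bar x$ and covariance at most $\Omega$, and put $A^2=\int|X(x-x^k)|_S^2d\mu+\|\bar x\|_\omega^2$. Then*

$$\int\|x-x^k\|_{(J)}^2d\mu\le C\{(A^2+l)(1/d_l+\omega_l)+l^{-2\beta}\}.$$

*Proof.* For $h\in\mathcal X_l$ we have $\|h\|_{(J)}^2\le\|h\|_d^2/d_l$. So Lemma 1(c) gives $|Xh|_S\ge c\|h\|_d$ on $\mathcal X_l$. The min–max principle on $\mathcal X_j$ then yields the lower bound in (i).

For the upper bound, note that $\sigma_j=0$ for $j>J$. If $j\le J$ and $h\perp\mathcal X_{j-1}$, then $\|h\|_d^2\le d_j\omega_j\|h\|_\omega^2$ and $\|h\|_{(J)}^2\le\omega_j\|h\|_\omega^2$. Now apply Lemma 1(a) and (b).

For (ii), Lemma 1(b) gives $|Xh_{>l}|_S\le C\sqrt{d_l}\,\|h_{>l}\|_{(J)}$. Hence

$$c\sqrt{d_l}\,\|h_{\le l}\|\le|Xh_{\le l}|_S\le|Xh|_S+C\sqrt{d_l}\,\|h_{>l}\|_{(J)} .$$

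For (iii), integrate (ii) at $h=x-x^k$. By (7) and (8), $\int\|h_{>l}\|_{(J)}^2d\mu\le C(\omega_l\|\bar x\|_\omega^2+l\omega_l+l^{-2\beta})$. $\square$

**Lemma 3.** *Let A.1 and A.3 hold, and let $0\preceq H\preceq I$ be a function of the instruments. Conditionally on the instruments:*

- *$|U|_H^2$ has mean at most $\operatorname{tr}H$ and variance at most $C\operatorname{tr}H$;*
- *$|Vh|_H^2$ has mean at most $C\|h\|^2\operatorname{tr}H$;*
- *$U^\top HVh$ has mean $\sum_iH_{ii}\mathbf E(U_ih(Z_i)\mid W_i)$, of absolute value at most $C\|h\|\operatorname{tr}H$;*
- *$U^\top HVe_j$ has variance at most $C\operatorname{tr}H$.*

*Unconditionally, $\mathbf E(U^\top H\bar Xh)^2\le\mathbf E|\bar Xh|^2\le C\|h\|_d^2$.*

*Proof.* For independent centered pairs $(\phi_i,\psi_i)$, the form $\sum_{i,l}H_{il}\phi_i\psi_l$ has mean $\sum_iH_{ii}\mathbf E\phi_i\psi_i$. Its variance is at most

$$\sum_iH_{ii}^2\mathbf E\phi_i^2\psi_i^2+2\sum_{i\ne l}H_{il}^2\,\mathbf E\phi_i^2\,\mathbf E\psi_l^2 .$$

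Apply this conditionally, using A.1, the boundedness of the $e_j$, and $\operatorname{tr}H^2\le\operatorname{tr}H$. The last assertion follows from $\mathbf E(U^2\mid W)\le1$ and A.3. $\square$
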